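# When Are Multivariate Integrated Distribution Functions Scalar? Exchangeable and Trivariate Laws with Smooth Positive Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-fold integrated distribution function $F^{(p)}$ centers the multivariate integrated empirical process. It is a function of $F$ alone when the support is totally ordered and when the coordinates are independent. We ask which other laws have this property for all $p$. For regular laws on $[0,1]^d$ (positive density and continuous mixed derivatives on the open cube), we show that the orders $p\le d-1$ decide the question, and that an exchangeable law has the property if and only if its copula is Archimedean. In dimension three we find all regular solutions, exchangeable or not. They form three families: the Archimedean laws, a family built on a product of two sums, and a family built on a product of three hyperbolic functions. We deduce all regular trivariate laws for which every $F^{(p)}$ is a constant multiple of $F^{p+1}$. Finally, in every dimension, a continuous law that satisfies the independence formula for all $p$ has independent coordinates.

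**Keywords:** Integrated distribution function; chain probability; Archimedean copula; Kendall distribution; truncation; functional equation

**MSC (2020):** 62H05, 62E10, 62G30, 39B22

## 1 Introduction

Let $\mathbf X,\mathbf X_1,\mathbf X_2,\dots$ be independent random vectors in $[0,1]^d$, $d\ge2$, with a common continuous distribution function $F$ and margins $F_1,\dots,F_d$. Vectors are ordered componentwise. Put $F^{(0)}=F$ and

$$F^{(p)}(\mathbf u)=\int_{[\mathbf 0,\mathbf u]}F^{(p-1)}\,dF=\mathbb P\{\mathbf X_{p+1}\le\dots\le\mathbf X_1\le\mathbf u\},\qquad p\ge1 .$$

The same recursion applied to the empirical distribution function $\mathbb F_n$ defines $\mathbb F_n^{(p)}$. Bouzebda [4] studied the process $\sqrt n(\mathbb F_n^{(p)}-F^{(p)})$, extending the univariate theory of [2, 8]. His Proposition 7.3 evaluates the centering in two cases:

$$F^{(p)}=\frac{F^{p+1}}{(p+1)!}\quad\text{(totally ordered support)},\qquad F^{(p)}=\frac{F^{p+1}}{((p+1)!)^d}\quad\text{(independence)}.\tag{1.1}$$

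As he stresses, no single transform of $F$ serves for all laws. Yet in both cases of (1.1) the chain probability below $\mathbf u$ is determined by the number $F(\mathbf u)$. For which laws is this so?

Call $F$ *scalarizable* if there are functions $\phi_p$, allowed to depend on the law, such that $F^{(p)}=\phi_p(F)$ on $D=(0,1)^d$ for all $p\ge1$. This is wider than the scalarizable regime of [4], which prescribes $\phi_p$ and also constrains $\mathbb F_n^{(p)}$. The following example shows that the class has unexpected members.

**Proposition 1.1.** *The function*

$$F(\mathbf u)=\frac{2u_1u_2u_3}{(u_1+u_2)(2-u_1u_3)(2-u_2u_3)}$$

*is a distribution function with a positive density on $(0,1)^3$. Its copula is not Archimedean and no two coordinates are independent. Nevertheless,*

$$F^{(p)}=\frac{2^{p+1}}{((p+1)!)^2\,(p+2)!}\,F^{p+1}\qquad\text{for all }p\ge1 .$$

The closest earlier work concerns truncation. In dimension two, $4F^{(1)}(\mathbf u)/F(\mathbf u)^2-1$ is the truncated Kendall's tau of Manatunga and Oakes [11]. Oakes [13] characterized smooth bivariate Archimedean laws by the property that the cross-ratio $F\,\partial_1\partial_2F/(\partial_1F\,\partial_2F)$ is a function of $F$. The smooth bivariate case of our question is in substance his theorem. In any dimension, the copula of a truncated Archimedean law depends only on $F(\mathbf u)$ (see Hofert [9]), and this implies that Archimedean laws are scalarizable. Requiring the whole copula to be invariant under truncation leads to Clayton copulas and their products [1, 14].

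Our hypothesis constrains only one univariate law for each truncation, its Kendall distribution. Within the Archimedean class the Kendall distribution determines the copula, by Genest and Rivest [6] for $d=2$ and by Dietrich [5] for every $d$. Those results assume the Archimedean form, whereas we have to derive it. Algebraic, differential and diagonal characterizations of that form are given in [15]. We know of no earlier classification under our hypothesis for $d\ge3$.

Our first objective is the converse for exchangeable laws: under a regularity assumption, they are scalarizable only if they are Archimedean, in every dimension. The second is to remove exchangeability when $d=3$, where exactly two more regular families appear. The third is to identify closed forms of the type (1.1), including a converse to the independence formula that needs no smoothness.

Section 2 states the characterizations, and Section 3 treats closed forms and a test of independence. Section 4 lists what remains open. The proofs are in Section 5.

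## 2 Scalarizable laws

For $S\subset[d]=\{1,\dots,d\}$ write $\partial_S=\prod_{i\in S}\partial_i$, and put $\partial=\partial_{[d]}$. Let $\mathcal C$ be the class of functions whose derivatives $\partial_S$, taken in any order, exist and are continuous on $D$.

**Assumption 1 (Regularity).** The law is concentrated on $D$, $F\in\mathcal C$, and the density $f=\partial F$ is positive on $D$.

We then call $F$ *regular*. In this case $\partial_iF>0$ on $D$ and $F(D)=(0,1)$. The density may be unbounded, so nonsingular Gaussian copulas and Clayton copulas with positive parameter are covered.

**Theorem 2.1.** *For regular $F$ the following are equivalent.*

(a) *$F^{(1)},\dots,F^{(d-1)}$ are functions of $F$.*

(b) *There is an operator $\mathcal L\Phi=\sum_{k=1}^d\ell_k\Phi^{(k)}$, with continuous coefficients on $(0,1)$ and $\ell_d>0$, such that $\partial[\Phi(F)]=f\cdot(\mathcal L\Phi)(F)$ for all $\Phi\in C^d(0,1)$.*

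(c) *The conditional law of $F(\mathbf X)$ given $\mathbf X\le\mathbf u$ depends on $\mathbf u\in D$ only through $F(\mathbf u)$.*

(d) *$F$ is scalarizable.*

*In this case $\phi_1,\dots,\phi_{d-1}$ determine $\mathcal L$ and every $\phi_p$.*

A copula is *Archimedean* if it has the form $\psi(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_d))$; see [12].

**Theorem 2.2.** *Let $F$ be regular, and suppose that $F$ is exchangeable or that $d=2$. Then $F$ is scalarizable if and only if its copula is Archimedean.*

Call $y:(0,1)\to(0,\infty)$ a *scale* if $y\in C^1$, $y'<0$ and $y(0+)=\infty$.

**Theorem 2.3.** *Let $d=3$ and let $F$ be regular. Then $F$ is scalarizable if and only if, after a permutation of the coordinates, $F$ is a function of one of the following expressions, in which each $y_i=y_i(u_i)$ is a scale:*

(I) $W=y_1+y_2+y_3$;

(II) $W=(y_1+\alpha)(y_2+\beta)$, *where $\alpha,\beta$ are nonnegative, nonincreasing $C^1$ functions of $u_3$ whose sum is a scale;*

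(III) $W=\cosh(y_1-y_2+c)\,\sinh(y_1+y_3)\,\sinh(y_2+y_3)$, *where $c\in\mathbb R$.*

*The three families are disjoint. In cases (II) and (III), a $C^3$ function $\chi$ decreasing from $1$ to $0$ on the range of $\log W$ defines a regular law $F=\chi(\log W)$ if and only if $\chi''>\chi'''$.*

**Remark 2.4.** Negative powers of (II) are products of two Clayton functions that share a variable, an instance of Liebscher's construction [10]. We have not met family (III) before.

**Remark 2.5.** Positivity of the density cannot be dropped from Theorem 2.3. Let $V=(u_1+u_2)/(3+u_2-u_3)$, which is increasing in each variable and at most $1/2$ on the lower faces. For large $\gamma$, $F=(6V-3)_+^\gamma$ is a distribution function, because the term $k=3$ dominates in (5.1) below. Both $\log V$ and $\log(1-V)$ are annihilated by $\partial$. This gives (b) on $\{F>0\}$, and the proof of Theorem 2.1 then shows that $F$ is scalarizable. The kernel of its operator is spanned by $1,\log V,\log(1-V)$, so it has neither of the two forms found in Section 5.4 for (I)–(III).

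## 3 Closed forms and a statistical application

**Corollary 3.1.** *Let $d=3$ and let $F$ be regular. The ratios $F^{(1)}/F^2$ and $F^{(2)}/F^3$ are constant if and only if one of the following holds:*

(i) *the copula is Clayton with parameter $\theta\ge0$, where $\theta=0$ means independence;*

(ii) *$F$ is a constant multiple of $W^{-1/\theta}$, with $\theta>0$ and $W$ of type (II) or (III).*

*With $(\theta_1,\theta_2)=(\theta,2\theta)$ in case (i) and $(\theta_1,\theta_2)=(0,\theta)$ in case (ii), one then has*

$$F^{(p)}=F^{p+1}\prod_{k=1}^{p+1}\frac{(1+\theta_1)(1+\theta_2)}{k(k+\theta_1)(k+\theta_2)},\qquad p\ge1.\tag{3.1}$$

For these laws, the distribution of $F(\mathbf X)/F(\mathbf u)$ given $\mathbf X\le\mathbf u$ does not depend on $\mathbf u$. This is the stick-breaking property that Gnedin [7] uses for chain records under independence. Appending independent uniform coordinates to a law in (ii) shows that Theorem 2.2 fails without exchangeability for every $d\ge3$.

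**Theorem 3.2.** *Let $F$ be a continuous distribution function on $[0,1]^d$. Suppose that $F^{(p)}=F^{p+1}/((p+1)!)^d$ for all $p\ge1$, or that $F$ is regular and this identity holds for $1\le p\le d-1$. Then the coordinates are independent.*

For continuous laws the first order alone is not enough. In dimension four, take a comonotone pair that is independent of a Clayton pair with parameter $-2/3$. Then $F^{(1)}=\frac12\cdot\frac18F^2=2^{-4}F^2$.

Consider now the rank statistic

$$\Delta_n=\max_{1\le p\le d-1}\ \sup_{\mathbf u}\left|\mathbb F_n^{(p)}(\mathbf u)-\frac{\mathbb F_n(\mathbf u)^{p+1}}{((p+1)!)^d}\right| .$$

**Corollary 3.3.** *Under independence with continuous margins, $\Delta_n$ is distribution-free. At any fixed level in $(0,1)$, the test that rejects for large $\Delta_n$ is consistent against every regular law with dependent coordinates.*

## 4 Conclusion and perspectives

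For regular laws, scalar centering of the integrated empirical process is now characterized in dimensions two and three, and under exchangeability in all dimensions. The results concern the centering only. The Gaussian fluctuations are still governed by the influence function of [4].

We have not classified the non-exchangeable solutions for $d\ge4$, nor the solutions whose density vanishes on part of the cube. We also do not know whether fewer than $d-1$ orders suffice in Theorem 2.1.

## 5 Mathematical developments

For $H\in\mathcal C$ and $\Phi\in C^d$, the chain rule gives

$$\partial[\Phi(H)]=\sum_{k=1}^d\Phi^{(k)}(H)B_k(H),\qquad B_k(H)=\sum_{|\pi|=k}\ \prod_{S\in\pi}\partial_SH,\tag{5.1}$$

where $\pi$ runs over the partitions of $[d]$. Thus $B_1(H)=\partial H$ and $B_d(H)=\prod_i\partial_iH$.

Suppose that the first derivatives of $H$ never vanish. We say that $H$ has *property* (P) if every $B_k(H)/B_d(H)$ is a function of $H$, necessarily continuous. Equivalently, $\partial[\Phi(H)]/B_d(H)$ is a function of $H$ for every $\Phi$. Hence (P) is preserved by $C^1$ diffeomorphisms of the individual coordinates, and by replacing $H$ with $\chi(H)$ when $\chi\in C^d$ and $\chi'\ne0$. For regular $F$, property (P) is condition (b), with $\ell_k(F)=B_k(F)/f$.

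**Lemma 5.1.** *If $H\in\mathcal C$ has nonvanishing first derivatives and $\phi(H)\in\mathcal C$, then $\phi$ is $C^d$ on the range of $H$.*

*Proof.* Suppose that $k<d$, that $\phi\in C^k$, and that $\phi^{(k)}(H)$ has continuous derivatives $\partial_S$ for $S\subset\{k+1,\dots,d\}$. Restriction to lines in direction $k+1$ shows that $\phi^{(k)}\in C^1$ and
$$\phi^{(k+1)}(H)=\partial_{k+1}[\phi^{(k)}(H)]/\partial_{k+1}H.$$
So the same hypothesis holds for $k+1$. It holds for $k=0$ by assumption. $\square$

### 5.1 Proof of Theorem 2.1

We first check that $F^{(p)}\in\mathcal C$ and $\partial F^{(p)}=F^{(p-1)}f$. Restrict the integral defining $F^{(p)}$ to $[\varepsilon\mathbf 1,\mathbf u]$. Its derivative $\partial_S$ is the integral of $F^{(p-1)}f$ over the variables outside $S$. The corresponding integral of $f$ is at most $\partial_SF(\mathbf u)$, and $F^{(p-1)}\le F$ tends to zero uniformly at the lower faces. These derivatives therefore converge locally uniformly as $\varepsilon\downarrow0$, which proves the claim.

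*(a) implies (b).* Put $\phi_{-1}=1$ and $\phi_0(t)=t$. By Lemma 5.1 and (5.1),

$$\sum_{k=2}^d\phi_p^{(k)}(F)\,\frac{B_k(F)}f=\phi_{p-1}(F)-\phi_p'(F),\qquad1\le p\le d-1.\tag{5.2}$$

The determinant of this system is the Wronskian of $\phi_1'',\dots,\phi_{d-1}''$. If it vanished on an interval, these functions would be linearly dependent on an open subinterval $I$. We would then have $\sum_{p=-1}^mc_p\phi_p=0$ on $I$, with $c_m\ne0$. Compose with $F$ and apply $f^{-1}\partial$ on $F^{-1}(I)$. This removes $\phi_{-1}$ and lowers every other index by one. After $m+1$ steps we obtain $c_m=0$, a contradiction.

So for a dense set of levels $t$, the system (5.2) determines $B_k(F)/f$ as a constant on $\{F=t\}$. Since $F$ is an open map and the ratios are continuous, they are constant on every level set. This proves (b) and shows that $\phi_1,\dots,\phi_{d-1}$ determine $\mathcal L$.

*(b) implies (c).* Let $g$ be continuous with compact support in $(0,1)$. Let $\Phi$ be the solution of $\mathcal L\Phi=g$ that vanishes near $0$. Then $\Phi(F)$ vanishes near the lower faces and has mixed derivative $g(F)f$. Hence

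$$\int_{[\mathbf 0,\mathbf u]}g(F)\,dF=\Phi(F(\mathbf u)).\tag{5.3}$$

This proves (c), and shows that $\mathcal L$ determines the conditional laws.

Finally, (c) implies (d) by induction, because $F^{(p)}(\mathbf u)=\int_{[\mathbf 0,\mathbf u]}\phi_{p-1}(F)\,dF$. The same formula determines every $\phi_p$. Clearly (d) implies (a). $\square$

### 5.2 The potential and its boundary limits

In this subsection $F$ is regular and scalarizable. The next construction is modelled on that of the principal solution of a linear differential equation. The signs it produces are those of the exponent of a max-infinitely divisible law [3].

**Lemma 5.2.** *There is a solution $h$ of $\mathcal Lh=0$ such that $h'<0$, $h(0+)=\infty$, and $\partial_S[h(F)]\le0$ for every nonempty $S$.*

*Proof.* For $n\ge2$, choose a nonzero continuous $g_n\ge0$ with compact support in $(0,1/n)$, and let $\Phi_n$ be as in (5.3). Then $\Phi_n(F)$ is the distribution function of the measure $g_n(F)\,dF$, so $\partial_S[\Phi_n(F)]\ge0$.

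The function $\Phi_n$ is not constant on $(1/n,1)$. Otherwise that measure would be concentrated on $[\mathbf 0,\mathbf u]$ for some $\mathbf u\in D$ with $F(\mathbf u)>1/n$. But by raising $u_1$ and then lowering $u_2$, we reach a point outside $[\mathbf 0,\mathbf u]$ where $g_n(F)>0$.

On $(1/n,1)$ we can therefore write $\Phi_n=c_n-\lambda_nh_n$ with $\lambda_n>0$, where $h_n$ lies on the unit sphere of the finite-dimensional space $\{h:\mathcal Lh=0,\ h(1/2)=0\}$. A subsequential limit $h$ is nonconstant and satisfies $\partial_S[h(F)]\le0$.

In particular, $h'(F)\partial_1F$ is nonpositive and nonincreasing in $u_2$. If $h'(t)=0$, it follows that $h'=0$ on $(0,t]$, so $h$ is constant by uniqueness for $\mathcal L$. Hence $h'<0$. If $h(0+)$ were finite, integrating $\partial[h(F)]=0$ over $[\varepsilon\mathbf 1,\mathbf u]$ and letting $\varepsilon\downarrow0$ would give $h(F(\mathbf u))=h(0+)$, which is impossible. $\square$

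We call $w(\mathbf x)=h(F(e^{-x_1},\dots,e^{-x_d}))$, $\mathbf x\in(0,\infty)^d$, a *potential*. Positive multiples of a potential are potentials. Subscripts on $w$ denote derivatives in $\mathbf x$. The function $w$ has property (P), and

$$w_i>0,\qquad(-1)^{|S|-1}w_S\ge0,\qquad w_{[d]}=0,\qquad w\to\infty\ \text{ as any }x_i\to\infty.\tag{5.4}$$

By (P) with $k=d-1$, there is a continuous function $\kappa$ such that

$$\sum_{i<j}b_{ij}=\kappa(w),\qquad b_{ij}=\frac{|w_{ij}|}{w_iw_j}.\tag{5.5}$$

If all $w_{ij}$ vanish, we call $w$ *additive*. Then $h(F)=\sum_i y_i(u_i)$. Each $y_i(1-)$ is finite, because $F$ stays away from $1$ when another coordinate is fixed. After subtracting constants we have $y_i(1-)=0$ and $F_i=h^{-1}(y_i)$, so the copula is Archimedean.

By (5.4), $|w_S|$ is nonincreasing in the variables outside $S$. For nonempty $T\subset S^c$, let $a_S^T$ be its limit as $x_j\to\infty$ for all $j\in T$. Integrating $w_{[d]}=0$ up to infinity in the variables outside $S$ gives, for $\emptyset\ne S\ne[d]$,

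$$|w_S|=\sum_{\emptyset\ne T\subset S^c}(-1)^{|T|-1}a_S^T\ \le\ 2^d\max_{j\notin S}a_S^j.\tag{5.6}$$

**Lemma 5.3.** *Fix $s>0$, and let $\pi$ run over the partitions of $[d]\setminus\{j\}$. The ratio*

$$R(s)=\sum_\pi s^{|\pi|}\prod_{S\in\pi}a_S^j\Big/\prod_{i\ne j}a_i^j$$

*has the same value for all $j$ and at all points where its denominator is positive.*

*Proof.* Put $N=\sum_\pi s^{|\pi|}\prod_{S\in\pi}|w_S|$ and $\rho=\prod_{i\ne j}w_i$. Then $(-1)^{d-1}\partial_{[d]\setminus\{j\}}e^{-sw}=e^{-sw}N$. By (P) and (5.4),
$$-\partial_j(e^{-sw}N)=e^{-sw}q(w)\,\rho\,w_j,$$
where $q\ge0$ does not depend on $j$. Along a line in direction $j$, both $N$ and $\rho$ are nonincreasing, and $\rho\to\rho_\infty>0$. Integrating up to infinity yields

$$\rho_\infty M(w)\le N\le\rho\,M(w),\qquad M(t)=\int_0^\infty e^{-sr}q(t+r)\,dr.$$

So the ratio equals $\lim_{t\to\infty}M(t)$, whatever the line. $\square$

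### 5.3 Proof of Theorem 2.2

Suppose that the copula is Archimedean with generator $\psi$. Given $\mathbf X\le\mathbf u$, the copula is again Archimedean, with generator $\psi(t+\cdot)/\psi(t)$ and $t=\psi^{-1}(F(\mathbf u))$; see [9]. The conditional law of $F(\mathbf X)/F(\mathbf u)$ depends only on this copula, so (c) holds.

For the converse we prove by induction on $d$ that every potential is additive. For $d=2$ this is part of (5.4). Let $d\ge3$, so that $w$ is symmetric. Write $\mathbf x=(\mathbf x',x_d)$ and $a_S=a_S^d(\mathbf x')$.

*Step 1: the $a_i$ are positive.* Let $z=\max(x_2,\dots,x_{d-1})$. Monotonicity, symmetry and (5.6) give

$$a_1(\mathbf x')\ge a_1(x_1,z,\dots,z)\ge2^{-d}w_1(x_1,z,\dots,z)>0.$$

This also shows that $\int^\infty a_1\,dx_1=\infty$. The same holds for each $a_i$.

*Step 2: the $a_S$ are continuous.* The functions $\Phi$ with $\partial[\Phi(w)]=0$ form the solution space of a nonsingular linear equation of order $d$. Choose a basis $1,\Phi_1,\dots,\Phi_{d-1}$. Each $c_l=\partial_{[d-1]}[\Phi_l(w)]$ is a continuous function of $\mathbf x'$ alone. Expand $c_l$ as in (5.1) and invert the Wronskian matrix $(\Phi_l^{(k)})_{1\le k,l\le d-1}$. We obtain
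$$\prod_{i<d}w_i=\langle\eta(w),\mathbf c(\mathbf x')\rangle$$
for some vector function $\eta$.

The vectors $\mathbf c$ for which $\lim_{t\to\infty}\langle\eta(t),\mathbf c\rangle$ exists and is finite form a subspace containing every $\mathbf c(\mathbf x')$, and the limit is linear on it. Hence $\prod_ia_i$ is continuous.

Each $a_S$ is a decreasing limit of continuous functions, so it is upper semicontinuous. Positive upper semicontinuous functions with a continuous product are continuous, so each $a_i$ is continuous. By Lemma 5.3, $\sum_\pi\prod_{S\in\pi}a_S=R(1)\prod_ia_i$ is continuous. Its terms are upper semicontinuous, so each is continuous. Taking $\pi$ to consist of $S$ and singletons proves the claim.

*Step 3: descent to dimension $d-1$.* By Dini's theorem, $|w_S|\to a_S$ locally uniformly. Hence
$$v(\mathbf x')=\lim_{x_d\to\infty}\,[w(\mathbf x',x_d)-w(\mathbf 1,x_d)]$$
exists and has continuous derivatives $\partial_Sv=(-1)^{|S|-1}a_S$. By Step 1, $v\to\infty$ as any coordinate tends to infinity. Also $v$ is bounded below, since $0<a_i\le w_i(\cdot,1)$ and $w(\cdot,1)\ge h(F_d(e^{-1}))$. Lemma 5.3 gives

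$$(-1)^{d-1}\partial_{[d-1]}e^{-sv}=R(s)\,e^{-sv}\prod_ia_i>0.$$

Comparing powers of $s$ shows that $v$ has property (P), with constant ratios. In the variables $e^{-x_i}$, a constant multiple of $e^{-v}$ is therefore a regular, exchangeable, scalarizable distribution function in dimension $d-1$.

By induction, $\chi(v)=\sum_{i<d}y(x_i)$ with $\chi\in C^2$, $\chi'>0$, $y'>0$ and $y(\infty)=\infty$. Then $a_{ij}/(a_ia_j)=(\chi''/\chi')(v)$ for every pair. The sum of these ratios is a coefficient of the polynomial $R$. So $\chi''/\chi'$ is a constant $c\ge0$. If $c=0$, all $a_{ij}$ vanish, and $w$ is additive by (5.6) and symmetry.

*Step 4: exclusion of $c>0$.* Rescale $w$ so that $c=1$. After an affine change of $y$, we have $e^v=\sum_{i<d}y_i$, where $y_i=y(x_i)>0$. Thus $a_1=y'(x_1)/\sum_{i<d}y_i$, and $a_1^T=0$ whenever $|T|\ge2$. The identity in (5.6) now gives

$$w=\sum_{l=1}^d\log\sum_{i\ne l}y_i+\text{const}.$$

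The left side of (5.5) is homogeneous of degree zero in $(y_1,\dots,y_d)$, while every ray meets all sufficiently high levels of $w$. So that side is constant. On the diagonal it equals
$$\binom d2\frac{d-2}{(d-1)^2}=\frac{d(d-2)}{2(d-1)}.$$
As $y_d\to\infty$, we have $b_{ij}\to1$ for $i<j<d$, so the constant is at least $(d-1)(d-2)/2$. This contradicts $(d-1)^2>d$. $\square$

### 5.4 Proof of Theorem 2.3

*Step 1: sufficiency and disjointness.* Put $w=W$ in case (I) and $w=\log W$ in cases (II) and (III). The first derivatives of $w$ in $\mathbf u$ are negative. In case (III) this follows from $|\tanh|<1<\coth$.

In case (I), property (P) is obvious. In the other two cases, both $w$ and $e^w$ are sums of functions of at most two variables. Only $e^w$ in case (III) needs checking. Put $X=A_1e^{2y_1}$, $Y=A_2e^{2y_2}$ and $E=e^{2y_3}$, with $A_1,A_2>0$ and $A_1/A_2=e^{2c}$. Then

$$\begin{aligned}8\sqrt{A_1A_2}\,W&=\frac{(X+Y)(E-A_1/X)(E-A_2/Y)}E\\&=(X+Y)E-(X+Y)\Big(\frac{A_1}X+\frac{A_2}Y\Big)+\frac{A_1A_2}E\Big(\frac1X+\frac1Y\Big).\end{aligned}\tag{5.7}$$

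Thus $B_1(w)=0$ and $B_2(w)+B_3(w)=0$ in cases (II) and (III), that is,

$$\partial[\Phi(w)]=(\Phi'''-\Phi'')(w)\,\partial_1w\,\partial_2w\,\partial_3w.\tag{5.8}$$

So (P) holds. By Lemma 5.1 it passes to any regular $F$ that is a function of $W$. Integrating (5.8) over $[\varepsilon\mathbf 1,\mathbf u]$ and letting $\varepsilon\downarrow0$ gives the criterion $\chi''>\chi'''$.

The kernel of $\mathcal L$ is spanned by $1,w,w^2$ in case (I), and by $1,w,e^w$ otherwise. Its nonconstant elements of slowest growth as $F\to0$ are the affine functions of $w$. Hence the number of pairs with $\partial_i\partial_jw\not\equiv0$ is determined by $F$. This number is zero in (I), one or two in (II), and three in (III).

*Step 2: the boundary equation.* Conversely, let $F$ be scalarizable with potential $w(\mathbf x)$. Since $w_{123}=0$, the function $\lambda_{ij}=-w_{ij}\ge0$ depends only on $(x_i,x_j)$. Call the pair $\{i,j\}$ *active* if $\lambda_{ij}\not\equiv0$. If no pair is active, we are in case (I). Suppose that some pair is active.

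Let $\{i,j,k\}=\{1,2,3\}$. Since $w_i>0$, we have $a_i^k\ge\int_{x_j}^\infty\lambda_{ij}(x_i,t)\,dt$. So $a_i^ka_j^k>0$ wherever $\lambda_{ij}>0$. By Lemma 5.3, $\lambda_{ij}$ is therefore a constant multiple of $a_i^ka_j^k$, with the same positive constant for all three pairs. Rescale $w$ so that

$$\lambda_{ij}=a_i^ka_j^k\quad\text{everywhere.}\tag{5.9}$$

Let $v(x_i,x_j)$ be the limit, as $x_k\to\infty$, of $w$ minus its value at $x_i=x_j=1$. By dominated convergence, $v$ is a primitive of $a_i^k$ in $x_i$ and of $a_j^k$ in $x_j$. Moreover $\partial_ja_i^k=-\lambda_{ij}$. By (5.9), $e^va_i^k$ does not depend on $x_j$; denote it by $Y_{ij}'(x_i)$. For suitable nondecreasing primitives $Y_{ij}$ we obtain

$$e^v=L_{ij}:=Y_{ij}(x_i)+Y_{ji}(x_j)>0,\qquad a_i^k=\frac{Y_{ij}'}{L_{ij}},\qquad\lambda_{ij}=\frac{Y_{ij}'Y_{ji}'}{L_{ij}^2}.$$

For an active pair, the last formula shows that $Y_{ij}$ and $Y_{ji}$ are nonconstant and $C^1$. For an inactive pair, one of them is constant.

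*Step 3: a product formula.* Put $\bar Y_{ij}=Y_{ij}(\infty)$ and $E_i(x_i)=\exp\int_1^{x_i}a_i^{\{j,k\}}$. Integrating the identity in (5.6) gives

$$e^w=C\,\frac{L_{12}L_{13}L_{23}}{E_1E_2E_3}.\tag{5.10}$$

Since $a_i^{\{j,k\}}=Y_{ij}'/(Y_{ij}+\bar Y_{ji})$, we have for all $i\ne j$:

$$E_i\text{ is constant if }\bar Y_{ji}=\infty,\qquad E_i\propto Y_{ij}+\bar Y_{ji}\text{ if }\bar Y_{ji}<\infty.\tag{5.11}$$

Suppose that $E_i$ is not constant. Then $Y_{ij}$ and $Y_{ik}$ are increasing affine functions of $E_i$. Since $w\to\infty$ as $x_i\to\infty$, all three are unbounded. By (5.11), $E_j$ and $E_k$ are constant. So at most one $E_i$ is nonconstant, and Steps 4–6 cover all cases.

*Step 4: some pair is inactive.* After relabelling, $Y_{12}$ is constant. By (5.11), $E_1$ is constant and $E_2\propto L_{12}$. Hence $e^w\propto L_{13}L_{23}/E_3$. Letting $x_1\to\infty$ shows that $\bar Y_{13}=\infty$, so $E_3$ is constant and
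$$e^w\propto(Y_{13}+Y_{31})(Y_{23}+Y_{32}).$$

The functions $Y_{13}$ and $Y_{23}$ are $C^1$ because $e^w$ is $C^1$ in $x_1$ and in $x_2$. Taking differences of $e^w$ in $x_1$, or in $x_2$, shows that $Y_{32}$ and $Y_{31}$ are $C^1$ too. Shift constants so that $\inf Y_{31}=\inf Y_{32}=0$. By (5.4), this is case (II).

*Step 5: all pairs are active and all $E_i$ are constant.* We show that this cannot occur. By (5.11), all six functions $Y_{ij}$ are unbounded. Consider a line in direction $3$ on which $\lambda_{12}>0$. On it, (5.10) gives

$$m:=\frac1{b_{12}}-1=P_1+P_2+P_1P_2,\qquad P_1=\frac{Y_{13}'L_{12}}{Y_{12}'L_{13}},\quad P_2=\frac{Y_{23}'L_{12}}{Y_{21}'L_{23}}.$$

In particular $m\to0$ as $x_3\to\infty$.

Parametrize the line by the level $t=w$. From $b_{12}=\lambda_{12}/(w_1w_2)$ and (5.5),
$$\frac d{dt}\log b_{12}=b_{13}+b_{23}=\kappa(t)-b_{12}.$$
Since $b_{12}\to1$, we have $\int^t\kappa=t+o(t)$. Also $m$ solves the linear equation $m'=1-\kappa(1+m)$. So on any two such lines, the values of $m$ at level $t$ differ by at most $e^{-t+o(t)}$.

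The nonempty open sets $\{Y_{12}'>0\}$ and $\{Y_{13}'>0\}$ cover $(0,\infty)$, because $w_1>0$. They therefore share a point $x_1$. Choose $x_2$ in the same way. On the line through $(x_1,x_2)$, the product $P_1P_2$ is a positive multiple of $e^{-t}$. The function $m=m_0(t)$ on this line thus satisfies $m_0(t)\ge2\sqrt{P_1P_2}=C'e^{-t/2}$, with $C'>0$. Consequently $m(t)\sim m_0(t)$ on every line with $\lambda_{12}>0$.

Choose $\tilde x_1>x_1$ with $Y_{12}'(\tilde x_1)>0$ and $L_{12}(\tilde x_1,x_2)\ge3L_{12}(x_1,x_2)$. Choose $\tilde x_2$ similarly. Then, as $z\to\infty$,

$$m(\tilde x_1,x_2,z)+m(x_1,\tilde x_2,z)\ge3(P_2+P_1)(x_1,x_2,z)=(3+o(1))\,m(x_1,x_2,z).$$

Since $m_0$ is positive and tends to zero, there are arbitrarily large $t$ with $m_0(t)=\max_{t'\ge t}m_0(t')$. Choose $z$ so that $w(x_1,x_2,z)$ is such a level. The two points on the left lie on higher levels, so the left side is at most $(2+o(1))\,m(x_1,x_2,z)$. This is a contradiction.

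*Step 6: all pairs are active and, after relabelling, $E=E_3$ is nonconstant.* By (5.10) and (5.11), after absorbing constants,

$$U:=e^w=\frac{L\,(E-\xi)(E-\zeta)}E,\qquad L=X(x_1)+Y(x_2).$$

Here $X$, $Y$ and $E$ are nondecreasing and tend to infinity. The functions $\xi(x_1)$ and $\zeta(x_2)$ are nonnegative, nonincreasing and nonconstant. All five are $C^1$, and $E'>0$ because $w_3>0$.

By (P), $\partial U=G(U)\,\partial_1U\,\partial_2U\,\partial_3U$ for some function $G$. Put $K=\partial_1\partial_2(L\xi\zeta)$, so that $\partial U=-KE'/E^2$. On a line in direction $3$ with $X'Y'>0$, as $x_3\to\infty$,
$$U\sim LE,\qquad\partial_1U\sim X'E,\qquad\partial_2U\sim Y'E,\qquad\partial_3U\sim LE'.$$
Hence $U^4G(U)\to-KL^3/(X'Y')$. This limit cannot depend on the line. So for some constant $\gamma$, wherever $X'Y'>0$,

$$(X\xi)'\zeta'+\xi'(Y\zeta)'=K=\gamma\,\frac{X'Y'}{(X+Y)^3}.$$

The left side is a kernel of rank at most two. The functions $X\mapsto(X+Y)^{-3}$, for distinct $Y$, are linearly independent on every interval. Therefore $\gamma=0$. It follows that $G(U)=0$ for all large $U$, and then that $K=0$ everywhere.

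Since $\xi$ and $\zeta$ are nonconstant, $K=0$ gives $(X\xi)'=-\tau\xi'$ and $(Y\zeta)'=\tau\zeta'$ for a constant $\tau$. Replace $X,Y$ by $X+\tau,Y-\tau$. Then $X\xi=A_1$ and $Y\zeta=A_2$ are constants.

The connectedness argument of Step 5 gives a point where $X'>0$ and $\xi'<0$, so $A_1\ne0$. Since $\xi\ge0$ and $X\to\infty$, both $A_1$ and $X$ are positive. Likewise $A_2$ and $Y$ are positive. Thus $U$ is the expression (5.7), with $y_1+y_3>0$ and $y_2+y_3>0$. Subtract $\inf y_3$ from $y_3$ and add it to $y_1$ and $y_2$. By (5.4), the $y_i$ are then scales in the variables $u_i$. This is case (III). $\square$

### 5.5 Proofs of Corollary 3.1 and Proposition 1.1

In cases (i) and (ii), direct differentiation and (5.8), respectively, give
$$\partial(F^k)=\frac{k(k+\theta_1)(k+\theta_2)}{(1+\theta_1)(1+\theta_2)}\,F^{k-1}f.$$
Integration and induction on $p$ yield (3.1).

Conversely, suppose that the two ratios are constant. Then Theorem 2.3 applies, and (5.2) shows that $\ell_k(t)$ is a multiple of $t^{k-1}$. In the variable $r=-\log t$, the equation $\mathcal L\Phi=0$ is therefore a second-order equation with constant coefficients for $d\Phi/dr$.

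Write $w=\chi(r)$, with $w$ as in Step 1 of Section 5.4. One solution is $\chi'>0$. Another is $\chi\chi'$ in case (I), and $e^\chi\chi'$ in cases (II) and (III). Since $\chi\to\infty$, the positive solution $\chi'$ is negligible with respect to the other one. This forces $\chi'=Ce^{\delta r}$ with $\delta\ge0$. In case (I) we obtain the Clayton copula with parameter $\delta$. In cases (II) and (III), $e^\chi\chi'$ grows at most exponentially, so $\delta=0$, which gives (ii).

For Proposition 1.1, $1/F$ is the right side of (5.7) with $X=1/u_1$, $Y=1/u_2$, $E=2/u_3$ and $A_1=A_2=1$. Also $F(\mathbf 1)=1$. So $F$ is regular of type (III), and (3.1) applies with $(\theta_1,\theta_2)=(0,1)$. Setting one coordinate equal to $1$ shows that no bivariate margin factorizes. $\square$

### 5.6 Proofs of Theorem 3.2 and Corollary 3.3

In the regular case, the last assertion of Theorem 2.1 and comparison with the uniform law extend the identity to all $p$. So in both cases
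$$\int_{[\mathbf 0,\mathbf u]}F^p\,dF=\frac{F(\mathbf u)^{p+1}}{(p+1)^d},\qquad p\ge0.$$
If $F(\mathbf u)>0$, the conditional law of $F(\mathbf X)/F(\mathbf u)$ given $\mathbf X\le\mathbf u$ therefore has the moments of a product of $d$ independent uniform variables, and so equals its law. In particular $F(\mathbf X)>0$ almost surely. It follows that, for every $s>0$, $F^s$ is the distribution function of the probability measure $d\mu_s=s^dF^{s-1}dF$. Thus $F$ is max-infinitely divisible [3].

Fix $\mathbf a$ with $0<F_j(a_j)<1$ for all $j$, and put $A_j=\{\mathbf u:u_j>a_j\}$. As $s\downarrow0$, we have $\mu_s(A_j)=1-F_j(a_j)^s\asymp s$. Hence $1-F(\mathbf a)^s=O(s)$, so $F(\mathbf a)>0$. For $s\le1$ it follows that $\mu_s(\bigcap_jA_j)\le s^d/F(\mathbf a)$.

The componentwise maximum of $d-1$ independent vectors with law $\mu_s$ has law $\mu_{(d-1)s}$. Therefore

$$\mu_s(A_1\cap A_2)\prod_{j\ge3}\mu_s(A_j)\le\mu_{(d-1)s}\Big(\bigcap_jA_j\Big)=O(s^d).$$

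So $\mu_s(A_1\cap A_2)=O(s^2)$, and likewise for every pair. Bonferroni's inequalities give
$$1-F(\mathbf a)^s=\sum_j\big(1-F_j(a_j)^s\big)+O(s^2).$$
Dividing by $s$ and letting $s\downarrow0$ yields $F(\mathbf a)=\prod_jF_j(a_j)$. The margins are continuous, so the copula is the product copula. This proves Theorem 3.2.

The statistic $\Delta_n$ depends only on the coordinatewise ranks, so it is distribution-free under independence. The strong law for bounded V-statistics gives $\mathbb F_n^{(p)}\to F^{(p)}$ almost surely at all rational points. The convergence is uniform, because these functions are monotone and the limit is continuous. Hence $\Delta_n$ converges almost surely to its population counterpart. By (1.1) this limit is zero under independence, so the critical values tend to zero. By Theorem 3.2 the limit is positive for every regular law with dependent coordinates. $\square$
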